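# Optimal error floors for memoryless distributed CVaR optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that minimize the average of their conditional values-at-risk (CVaR) from a fixed batch of $s$ loss evaluations per iteration are left with a residual error. For the consensus-based method of Wang, Huang, Xu and Johansson, the known bound on this error has order $s^{-1/4}$ after tuning, on every network and for a central coordinator. We determine how far it can be reduced by memoryless rules, which are time-invariant bounded updates with Lipschitz mean that store only the current decision. Suppose that each of $m$ agents may read at most $\Delta$ of the current batches. For a scalar decision and bounded Lipschitz convex losses, the smallest limiting gap that can be guaranteed for all initial points and step-size constants is
$$\Theta\Big(\frac1{s^2}+\frac{m-\Delta}{m}\cdot\frac1s\Big),$$
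with constants independent of $s$, $m$ and $\Delta$. On each fixed network, the optimal order is $s^{-2}$ if some agent reads every batch and $s^{-1}$ otherwise. In higher dimensions, the upper bound holds up to a logarithmic factor, and the lower bound holds for rules with the usual mean descent property. The results concern the limiting error and give no convergence rate.

## 1 Introduction

When rare losses matter, a network of agents $[m]=\{1,\dots,m\}$ may replace expected costs by tail averages and solve
$$\mathcal C^*=\min_{x\in\mathcal X}\mathcal C(x),\qquad \mathcal C(x)=\frac1m\sum_{i=1}^m C^i(x),\tag{1}$$
where $C^i(x)$ is the CVaR of the random loss of agent $i$. Since CVaR is nonlinear in the distribution, a batch of fixed size produces a bias that small step sizes do not remove.

Wang, Huang, Xu and Johansson [1] combine neighbor averaging with a one-point gradient estimate of the empirical CVaR. With batch size $s$ and smoothing radius $\delta$, they bound the limiting gap by $O(\delta+1/(\delta\sqrt s))$, which is at best $O(s^{-1/4})$. They obtain the same order for a centralized benchmark, and they note that the topology affects only the transient part of their bound. We ask how small the gap can become in this architecture, and whether the best rules are also insensitive to the network.

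Levy, Carmon, Duchi and Sidford [3] showed that the worst-case bias of the empirical CVaR has order $s^{-1/2}$. Related mini-batch risk objectives are studied in [4, 5]. These results concern the plug-in estimator and do not limit other uses of the batch. Batches of size $s$ identify a population of Bernoulli parameters to accuracy of order $1/s$, as shown by polynomial approximation and moment matching [8, 9]. Equal mixtures of product distributions also obstruct elicitation from several observations [10]. We know of no earlier result that gives the optimal limiting error in (1) or its dependence on who sees which samples.

The proofs rest on one distinction. Multiplying the total mean update by a positive scalar leaves its equilibria unchanged. An agent may therefore use a *ratio* of polynomials in its loss distribution, provided that its denominator also multiplies the contribution of every other agent. Otherwise our rules use a polynomial, and the lower bound shows that this loss is unavoidable. We draw on the advantage of rational over polynomial approximation [11], including the rate $n^{-2}$ for convex Lipschitz functions of one variable [12], and on the clearing of denominators in [13]. The lower bound is in the spirit of bounds for perceptrons of limited order [14] and of limited-independence distributions with restricted Hamming weight [15].

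Our contributions are the following.

1. We construct zeroth-order memoryless rules in which an agent contributes an error $O(s^{-2})$ if its batch is shared widely enough, and $O(s^{-1})$ otherwise (Theorem 1). In dimension $d\ge2$, the last-iterate bound has an extra logarithm when batches are shared.
2. We prove the lower bound $\Omega(s^{-2}+(m-\Delta)/(ms))$ when each agent reads at most $\Delta$ batches (Theorem 2). It covers all memoryless rules for $d=1$, and all descent rules for every $d$.
3. For $d=1$, we deduce the optimal exponent of every network (Corollary 1). We also show that the worst-case limiting gap of the tuned method of [1] has order exactly $s^{-1/2}$ (Proposition 2).

The absence of memory, which is a feature of both algorithms in [1], is an essential restriction. A method that also tracks a quantile variable [2, 17], or lets the batch grow, need not have an error floor.

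Section 2 defines the model. Sections 3 and 4 present and analyze the algorithm. Section 5 proves the lower bound, and Section 6 compares networks with a coordinator. Section 7 concludes, and Section 8 contains the deferred proofs.

**Notation:** $\mathbb B$ is the Euclidean unit ball, $\mathsf D_t$ is the unit point mass at $t$, $a_+=\max\{a,0\}$, and $\log_+a=(\log a)_+$. The extreme risk levels are $\alpha_{\min}$ and $\alpha_{\max}$.

## 2 Preliminaries

The set $\mathcal X\subset\mathbb R^d$ is compact and convex, has diameter $D_x$, and contains $r\mathbb B$. For $0\le\delta<r$, let $\mathcal X_\delta=(1-\delta/r)\mathcal X$, so that $\mathcal X_\delta+\delta\mathbb B\subseteq\mathcal X$. A query of agent $i$ at $x$ returns $J^i(x,\xi)$, where $\xi$ is a fresh independent sample from a fixed law $P_i$. A *problem* is a collection $(J^i,P_i)_{i\in[m]}$ satisfying the following assumption.

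**Assumption 1.** Each $J^i(\cdot,\xi)$ is convex and $L$-Lipschitz on $\mathcal X$, and $|J^i|\le U$.

### 2.1 CVaR

Fix levels $\alpha_i\in(0,1)$ and put $C^i(x)=\mathrm{CVaR}_{\alpha_i}[J^i(x,\xi)]$. For a random variable $Z\in[a,b]$, we use the representation of [2] and its integrated form:
$$\mathrm{CVaR}_\alpha[Z]=\min_{\tau\in[a,b]}\Big\{\tau+\frac1\alpha\mathbb E(Z-\tau)_+\Big\}=a+\int_a^b\min\Big\{1,\frac{\mathbb P(Z>t)}\alpha\Big\}\,dt.\tag{2}$$
Each $C^i$ is convex and $L$-Lipschitz. Shrinking a minimizer toward the origin gives
$$\min_{\mathcal X_\delta}\mathcal C\le \mathcal C^*+LD_x\delta/r.\tag{3}$$

### 2.2 Graph

**Assumption 2.** The matrices $W_k=[w_k^{ij}]$ are doubly stochastic. Their nonzero entries are the diagonal entries and those on the edges of an undirected graph $\mathcal G_k$, and these are at least some $\varrho>0$. For some $q$, the union of any $q$ consecutive graphs is connected.

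As in [1], the agents start in $\mathcal X_\delta$ and run
$$y_k^i=\sum_j w_k^{ij}x_k^j,\qquad x_{k+1}^i=\mathcal P_{\mathcal X_\delta}[y_k^i-\eta_k\hat g_k^i],\qquad \eta_k=\frac{c_1}{(k+1)^\beta}.\tag{4}$$
Here $\mathcal P$ is the Euclidean projection, $c_1>0$, and $\beta\in(1/2,1]$. Write $\bar x_k=m^{-1}\sum_i x_k^i$ and $e_k=\max_i\|x_k^i-\bar x_k\|$. Note that $\|y_k^i-\bar x_k\|\le e_k$.

**Lemma 1.** Let Assumption 2 hold and let $\|\hat g_k^i\|\le B$ for all $i,k$. Then $\|\bar x_{k+1}-\bar x_k\|\le B\eta_k$, $e_k\to0$, and $\sum_k\eta_ke_k<\infty$. If $e_0=0$, then $\sup_ke_k=O(c_1)$ and $\sum_k\eta_ke_k=O(c_1^2)$, with deterministic constants.

*Proof.* See Appendix. ∎

### 2.3 Memoryless rules

A *reading pattern* $\mathcal I$ is a family of sets with $i\in\mathcal I_i\subseteq[m]$. We put $\Delta=\max_i|\mathcal I_i|$. If the neighbors in a static graph exchange their batches, then $\mathcal I_i$ is the closed neighborhood of $i$.

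**Definition 1.** A *rule* with pattern $\mathcal I$ and batch size $s$ specifies $\delta$ and the following measurable procedures, which are the same at every iteration.

1. Using $y_k^j$ and a fresh random seed, agent $j$ makes at most $s$ queries, adaptively and anywhere in $\mathcal X$. Its *record* consists of $y_k^j$, the seed and the answers.
2. Agent $i$ computes $\hat g_k^i$ as a bounded function of the records of the agents in $\mathcal I_i$.

For each problem, the mean of $\hat g_k^i$ must be a Lipschitz function of $(y_k^1,\dots,y_k^m)$. The rule may depend on $\mathcal X,L,U,\mathcal I,s$ and the risk levels, but not on the problem, the initial points or the step sizes.

The bound on $\hat g_k^i$ and the Lipschitz constant may be arbitrarily large. Algorithm 1 of [1] is a rule with $\Delta=1$. The *mean field* $h(x)$ of a rule is the mean of $m^{-1}\sum_i\hat g_k^i$ when every $y_k^j$ equals $x$.

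For $\mathcal X=[-1,1]$ and $L=U=r=1$, define the *optimal floor*
$$\mathcal E(\mathcal I,s)=\inf_{\text{rules}}\ \sup\ \limsup_{k\to\infty}\mathbb E[\mathcal C(\bar x_k)-\mathcal C^*].\tag{5}$$
The supremum is over problems, initial points and $c_1>0$, all of which are also arbitrary in [1, Theorem 2]. The exponent $\beta$ and the sequence $(W_k)$ are fixed but arbitrary.

## 3 Distributed risk-averse algorithm

Call $\mathcal K\subseteq[m]$ a *core* of $\mathcal I$ if, for every $j\in[m]$, there is an agent $a(j)$ with
$$\mathcal K\cup\{j\}\subseteq\mathcal I_{a(j)}.$$
The empty set is always a core, and $[m]$ is a core exactly when $\Delta=m$.

Fix a core and $0<\delta<r$. For $s=1$ we use the rule $\hat g_k^i=0$. For $s\ge2$, let $n$ be the largest odd integer with $6n-4\le s$. Then $n\ge s/13$.

Each agent will estimate the gradient of its expected excess loss over a random threshold. We first describe the distribution of this threshold for one agent, omitting its index.

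Let $\rho=\min\{L\delta,U\}$. For $y\in\mathcal X_\delta$, set
$$Z(y)=\frac12+\frac{J(y+\delta v,\xi)+\rho\zeta}{4U}\in[0,1],$$
where $v$ is uniform on $\mathbb B$, $\zeta$ is uniform on $[-1,1]$, and $v,\zeta,\xi$ are independent. One query yields one copy of $Z(y)$, and
$$\big|4U\big(\mathrm{CVaR}_\alpha[Z(y)]-\tfrac12\big)-C(y)\big|\le2L\delta.\tag{6}$$
Let $P$ be the law of $Z(y)$, which has a bounded density. Define
$$S(t)=\mathbb P(Z(y)>t),\qquad \chi(t)=n(\alpha-S(t)).$$
The function $\chi$ is Lipschitz and nondecreasing, with $\chi(0)=-n(1-\alpha)$, $\chi(1)=n\alpha$ and $d\chi=n\,dP$.

With $T_n$ the Chebyshev polynomial, define the Jackson-type kernel and its tail moment on $[-n,n]$ by
$$H(a)=\Big(\frac{T_n(a/n)}a\Big)^4,\qquad G(a)=\int_{|a|}^n bH(b)\,db.$$

**Lemma 2.** $H$ and $G$ are nonnegative even polynomials on $[-n,n]$, of degrees $4n-4$ and $4n-2$, and $G'(a)=-aH(a)$. Moreover, $H\ge1/2$ on $[-1,1]$, $G(0)\ge1/4$, and $G(a)\le\min\{1,1/(2a^2)\}$.

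*Proof.* See Appendix. ∎

**Agents outside the core.** Let $\varphi$ be the probability density on $[0,1]$ proportional to $a\mapsto H(n(\alpha-a))$. These agents use
$$\nu(dt)=\varphi(S(t))\,P(dt).\tag{7}$$
This is a probability measure, because $S(Z(y))$ is uniform on $[0,1]$.

**Agents in the core.** Put $A_\pm(a)=1\pm a+a^2\ge3/4$ and $\chi_l=\chi(l/n)$. With products over $j\in\{1,\dots,n-1\}$, define
$$\Pi_l=\prod_{j\le l}A_-(\chi_j)\prod_{j>l}A_+(\chi_j),\qquad R_l=\prod_{j<l}A_-(\chi_j)\prod_{j>l}A_+(\chi_j).$$
For $1\le l<n$ we have
$$\Pi_{l-1}=R_lA_+(\chi_l),\qquad \Pi_l=R_lA_-(\chi_l),\qquad \Pi_{l-1}-\Pi_l=2\chi_lR_l.\tag{8}$$
Let $\Pi(t)=\Pi_l$ on the cell $[l/n,(l+1)/n)$, and let $\Pi(1)=\Pi_{n-1}$. Set $M(t)=\Pi(t)G(\chi(t))$ on $[0,1]$ and $M=0$ elsewhere. Core agents use the nonnegative measure
$$\nu=n\,\Pi\,H(\chi)\,P+\sum_{l=1}^{n-1}2R_lG(\chi_l)\,\mathsf D_{l/n}+\frac{M(0)}{n(1-\alpha)}\mathsf D_0+\frac{M(1)}{n\alpha}\mathsf D_1.\tag{9}$$

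In both cases, write $Q(y)=\nu([0,1])$. The agent does not know $\nu$, but it can simulate $\nu$ with a signed weight.

**Lemma 3.** From at most $6n-5$ independent copies of $Z(y)$ and a random seed, one can compute a threshold $\tau\in[0,1]$ and a real weight $\Lambda$ such that $\mathbb E[\Lambda f(\tau)]=\int f\,d\nu$ for all bounded measurable $f$. The weight is bounded in terms of $n$ and $\alpha$.

*Proof.* See Appendix. ∎

One further query gives $Z'$, defined like $Z(y)$ but with $v$ replaced by a uniform unit vector $u$. Following the one-point method [6], put
$$\Gamma=\frac{4Ud}{\alpha\delta}(Z'-\tau)_+\,u.\tag{10}$$

> **Algorithm 1: Weighted-threshold rule.** At iteration $k$:
>
> 1. Each agent $j$ forms $y_k^j$ and computes $(\Lambda_j,\Gamma_j)$ at this point, using Lemma 3 and (10).
> 2. Each agent $i$ sets
> $$\hat g_k^i=\sum_{j:\,a(j)=i}\Big(\prod_{l\in\mathcal K\cup\{j\}}\Lambda_l\Big)\Gamma_j.$$
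> 3. Each agent applies the projected step in (4).

This is a rule in the sense of Definition 1. It uses at most $6n-4\le s$ queries per agent, and agent $i$ reads only $\mathcal I_i$. Because of the added noise $\rho\zeta$, the laws of $Z(y)$ and $(u,Z')$ are Lipschitz in $y$ in total variation. Each $\hat g_k^i$ is a bounded function of finitely many such variables and of independent seeds, so its mean is Lipschitz.

## 4 Convergence analysis

### 4.1 Iteration relation

The quality of a threshold measure is described by its defect
$$\mathrm{def}(\nu)=\frac1{\alpha Q}\Big(\Big|\int(\alpha-S)\,d\nu\Big|+\int t\,(\alpha-S(t))\,\nu(dt)\Big).$$

**Lemma 4.** The measure (7) has $Q=1$ and $\mathrm{def}(\nu)\le16/(\alpha n)$. The measure (9) has $Q\ge(3/4)^n/16$ and $\mathrm{def}(\nu)\le33/(\alpha n^2)$.

*Proof.* The interval $[-n(1-\alpha),n\alpha]$ contains $[0,1/2]$ or $[-1/2,0]$. By Lemma 2, the integral of $H$ over it is at least $1/4$, and the integral of $|a|H(a)$ is at most $2G(0)\le2$. For (7), it follows that
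$$\int|\alpha-S|\,d\nu=\int_0^1|\alpha-a|\varphi(a)\,da\le\frac8n,$$
which proves the first claim.

For (9), the relations (8) and $G'(a)=-aH(a)$ give the identity of measures
$$\chi\,d\nu=-dM,\tag{11}$$
where $dM$ includes the jumps at $0$ and $1$. Hence
$$\int\chi\,d\nu=0,\qquad \int t\chi(t)\,\nu(dt)=\int_0^1M(t)\,dt.\tag{12}$$

Choose $t^*\in(0,1)$ with $\chi(t^*)=0$, and let $l^*=\lfloor nt^*\rfloor$. By (8), the sequence $\Pi_l$ is nondecreasing up to $l^*$ and nondecreasing afterwards. Its maximum is $\Pi^*=\Pi(t^*)$, and its total variation is at most $2\Pi^*$.

We first compare $\Pi^*$ with $Q$. Let $b=\max\{t\in[0,1]:\chi(t)\le2\}$. Either $b=1$ and $M(b+)=0$, or $\chi(b)=2$ and $M(b+)\le\Pi^*/8$. Since $M(t^*)\ge\Pi^*/4$, identity (11) gives
$$\frac{\Pi^*}8\le M(t^*)-M(b+)=\int_{(t^*,b]}\chi\,d\nu\le2Q.\tag{13}$$
As $\Pi^*\ge(3/4)^n$, this proves the lower bound on $Q$.

We next bound $\int M$. On the cell containing $t^*$, we have $M\le\Pi^*$. Assign each cell to its left to that cell's right endpoint, and each cell to its right to that cell's left endpoint. Every grid point $l/n$ with $1\le l<n$ is used once. The function $G(a)$ is nonincreasing in $|a|$ and satisfies $|a|G(a)\le1$. On the cell assigned to $l/n$, relation (8) therefore yields
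$$M\le R_l(1+\chi_l^2)G(\chi_l)\le R_lG(\chi_l)+R_l|\chi_l|=\tfrac12\nu(\{l/n\})+\tfrac12|\Pi_l-\Pi_{l-1}|.$$
Summing over the cells and using (13), we obtain $n\int M\le2\Pi^*+Q/2\le33Q$. By (12), $\mathrm{def}(\nu)=\int M/(\alpha nQ)\le33/(\alpha n^2)$. ∎

**Lemma 5.** The vector $g(y)=\mathbb E[\Lambda\Gamma]/Q(y)$ has norm at most $L/\alpha$. For all $y,z\in\mathcal X_\delta$,
$$C(z)\ge C(y)+\langle g(y),z-y\rangle-4L\delta-4U\,\mathrm{def}(\nu),$$
where $\nu$ is the threshold measure at $y$.

*Proof.* For Lipschitz $f$, the divergence theorem gives $\frac d\delta\mathbb E[f(y+\delta u)u]=\mathbb E\nabla f(y+\delta v)$. Together with Lemma 3, this yields
$$g(y)=\mathbb E[w\,\nabla J(y+\delta v,\xi)],\qquad w=\frac1{\alpha}\int\mathbf 1\{Z(y)>t\}\,\bar\nu(dt)\in[0,1/\alpha],\tag{14}$$
where $\bar\nu=\nu/Q$. The norm bound follows.

Use the same $(v,\xi,\zeta)$ in $Z(y)$ and $Z(z)$. Convexity of $J$ gives
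$$\langle g(y),z-y\rangle\le4U\big(\mathbb E[wZ(z)]-\mathbb E[wZ(y)]\big).$$
If $\tau'\in[0,1]$ attains the minimum in (2) for $Z(z)$, then
$$\mathbb E[wZ(z)]\le\tau'\,\mathbb Ew+\frac1\alpha\mathbb E(Z(z)-\tau')_+\le\mathrm{CVaR}_\alpha[Z(z)]+\frac1\alpha\Big|\int(\alpha-S)\,d\bar\nu\Big|.$$
Applying (2) to $Z(y)$ gives
$$\mathbb E[wZ(y)]=\frac1\alpha\int\big(\mathbb E(Z(y)-t)_++tS(t)\big)\bar\nu(dt)\ge\mathrm{CVaR}_\alpha[Z(y)]-\frac1\alpha\int t(\alpha-S(t))\,\bar\nu(dt).$$
Combining the last three displays with (6) proves the claim. ∎

We now restore the agent index and define the effective step size $\bar\eta_k=\eta_k\prod_{l\in\mathcal K}Q_l(y_k^l)$. By Lemmas 3 and 4, the ratio $\bar\eta_k/\eta_k$ lies between two positive constants.

**Proposition 1.** Let Assumptions 1 and 2 hold. Suppose that convex Lipschitz functions $f_j$ and constants $\epsilon_j\ge0$ satisfy $f_j(z)\ge f_j(y)+\langle g_j(y),z-y\rangle-\epsilon_j$ on $\mathcal X_\delta$. Let $f$ and $\epsilon$ be their averages over $j$. Almost surely, there is a sequence $\omega_k\to0$ such that, for all $k\le l$ and $z\in\mathcal X_\delta$,
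$$\|\bar x_l-z\|^2\le\|\bar x_k-z\|^2-2\sum_{t=k}^{l-1}\bar\eta_t\big(f(\bar x_t)-f(z)-\epsilon\big)+\omega_k.\tag{15}$$

*Proof.* Let $\bar g_k=m^{-1}\sum_i\hat g_k^i$, and let $\mathcal F_k$ be the history before iteration $k$. The agents sample independently, and $Q_j=1$ outside the core. All local directions therefore receive the same factor:
$$\eta_k\,\mathbb E[\bar g_k\mid\mathcal F_k]=\frac{\bar\eta_k}m\sum_jg_j(y_k^j).$$
Put $N_k=\bar g_k-\mathbb E[\bar g_k\mid\mathcal F_k]$ and $V_k(z)=m^{-1}\sum_i\|x_k^i-z\|^2$. Nonexpansiveness of the projection and double stochasticity give, uniformly in $z$,
$$\begin{aligned}V_{k+1}(z)&\le V_k(z)-2\eta_k\langle\bar g_k,\bar x_k-z\rangle+O(\eta_ke_k+\eta_k^2)\\&\le V_k(z)-2\bar\eta_k\big(f(\bar x_k)-f(z)-\epsilon\big)-2\eta_k\langle N_k,\bar x_k-z\rangle+O(\eta_ke_k+\eta_k^2).\end{aligned}$$
The martingales $\sum\eta_kN_k$ and $\sum\eta_k\langle N_k,\bar x_k\rangle$ are bounded in $L^2$, so they converge almost surely. The remainders are summable by Lemma 1. Finally, $0\le V_k(z)-\|\bar x_k-z\|^2\le e_k^2\to0$. Summation proves (15). ∎

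### 4.2 Last-iterate convergence

The next lemma is deterministic. Part (c) adapts the suffix-averaging argument of Shamir and Zhang [16].

**Lemma 6.** Let $f$ be convex and $L_f$-Lipschitz on $\mathcal X_\delta$, with minimum $f^*$. Suppose that (15) holds with $\bar\eta_k>0$, $\bar\eta_k\to0$, $\sum_k\bar\eta_k=\infty$ and $\|\bar x_{k+1}-\bar x_k\|\to0$. Then:

- (a) $\liminf_kf(\bar x_k)\le f^*+\epsilon$.
- (b) If $d=1$, then $\limsup_kf(\bar x_k)\le f^*+\epsilon$.
- (c) If $\epsilon>0$, then $\limsup_kf(\bar x_k)\le f^*+\epsilon\big(4+3\log_+(L_fD_x/\epsilon)\big)$.
- (d) If $\epsilon=0$, then $\bar x_k$ converges.

*Proof.* See Appendix. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\mathcal K$ be a core of $\mathcal I$, and let $0<\delta<r$. For a suitable absolute constant $K$, put
$$\varepsilon=\Big(4+\frac{D_x}r\Big)L\delta+\frac{KU}{\alpha_{\min}}\Big(\frac1{s^2}+\frac{m-|\mathcal K|}{ms}\Big).$$
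For all initial points, all $c_1>0$ and every agent $i$, Algorithm 1 satisfies, almost surely,
$$\liminf_{k\to\infty}\mathcal C(x_k^i)-\mathcal C^*\le\varepsilon,\qquad \limsup_{k\to\infty}\mathcal C(x_k^i)-\mathcal C^*\le\varepsilon\Big(5+3\log_+\frac{LD_x}\varepsilon\Big).$$
If $d=1$ or $\mathcal K=\emptyset$, the second bound improves to $\varepsilon$. If $\mathcal K=\emptyset$, the local decisions also converge almost surely to a common point.

*Proof.* For $s=1$, the gap is at most $2U$ and the agents converge to their initial average. Let $s\ge2$. By Lemmas 4 and 5, Proposition 1 applies with $f=\mathcal C$ and
$$\epsilon=4L\delta+\frac{4U}{\alpha_{\min}}\Big(\frac{33}{n^2}+\frac{16(m-|\mathcal K|)}{mn}\Big).$$
Since $n\ge s/13$, the choice $K=132\cdot13^2$ gives $\epsilon+LD_x\delta/r\le\varepsilon$. Lemma 6(a,b), inequality (3) and $e_k\to0$ prove the first bound and the claim for $d=1$. Inequality (15) remains true with $\varepsilon$ in place of $\epsilon$, so Lemma 6(c) gives the second bound.

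Now let $\mathcal K=\emptyset$. If $a=S(t)\in(0,1)$, then (2) implies
$$a\,\mathrm{CVaR}_a[Z(z)]\ge\mathbb E[\mathbf 1\{Z(y)>t\}Z(z)],$$
with equality at $z=y$. Integrate this against (7), and use (14) and the convexity of $J$. It follows that $g_j(y)$ is an exact subgradient of the convex Lipschitz function
$$f_j(y)=\frac{4U}{\alpha_j}\int_0^1a\,\mathrm{CVaR}_a[Z_j(y)]\,\varphi_j(a)\,da.$$
Proposition 1 and Lemma 6(d), applied to these functions, show that $\bar x_k$ converges. The limits inferior and superior of the gap then coincide. ∎

**Remark 1.** The weights $\Lambda_j$ can be very large, and we claim no finite-time advantage for Algorithm 1. Its role is to establish which limiting errors are attainable.

## 5 Lower bounds

Call a rule an *$\varepsilon$-descent rule* if, for every problem and all $x,z\in\mathcal X_\delta$,
$$\mathcal C(x)>\mathcal C(z)+\varepsilon\quad\Longrightarrow\quad\langle h(x),x-z\rangle>0.$$
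This property underlies the iteration relations in both [1] and Section 4.

**Theorem 2.** Let Assumption 2 hold. For any reading pattern and any $s\ge1$, put
$$\varepsilon_*=\frac{1-\alpha_{\max}}{1216}\Big(\frac1{s^2}+\frac{m-\Delta}{ms}\Big).$$

- (a) The optimal floor (5) satisfies $\mathcal E(\mathcal I,s)\ge\varepsilon_*$.
- (b) In any dimension, with $\mathcal X=\mathbb B$ and $L=U=r=1$, every $\varepsilon$-descent rule with $\delta\le1/2$ has $\varepsilon\ge\varepsilon_*$.

Both statements remain true if the losses are required to be affine in $x$.

### 5.1 Reduction to indistinguishable mixtures

An *$\epsilon$-pair* consists of two finitely supported distributions $\pi_+,\pi_-$ over problems on $[-1,1]$ with $L=U=1$, subject to three conditions.

1. All the problems have the same loss functions and differ only in the laws $P_j$.
2. The objective $\mathcal C$ is affine. Its slope is at least $\epsilon$ on the whole support of $\pi_+$ and at most $-\epsilon$ on the whole support of $\pi_-$.
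3. Draw a problem and then $s$ samples per agent. The samples of any $\Delta$ agents have the same joint law under $\pi_+$ and $\pi_-$.

Condition 2 must hold with certainty. A rule may give enormous weight to a rare problem, so separation with high probability would not suffice.

**Lemma 7.** If an $\epsilon$-pair exists, then both statements of Theorem 2 hold with $\epsilon/2$ in place of $\varepsilon_*$.

*Proof.* Each $\hat g_k^i$ depends on the samples of at most $\Delta$ agents. Conditions 1 and 3 therefore give, for every rule and every $x$,
$$\mathbb E_{\pi_+}h(x)=\mathbb E_{\pi_-}h(x).\tag{16}$$

For (b), let the losses depend only on the first coordinate, and suppose that $\varepsilon<\epsilon/2$. Apply the descent property at $x=0$ and $z=(\mp1/2,0,\dots,0)$. The first coordinate of $h(0)$ is then positive on the support of $\pi_+$ and negative on that of $\pi_-$. This contradicts (16).

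For (a), suppose that the supremum in (5) is less than $\epsilon/2$ for some rule. Then $\delta<1/2$, since otherwise every point of $\mathcal X_\delta$ has gap at least $\epsilon/2$. Fix a problem with slope at least $\epsilon$. We claim that $h$ cannot be nonpositive throughout an interval $[a,b]\subseteq[-1/2,1/2]$ with $a<b$.

Assume that it is, and start all agents at $b$. By Lemma 1, for small $c_1$ no projection is active while $\bar x_k\in[a,b]$. At those times, the Lipschitz property of the mean gives
$$\bar x_{k+1}\ge\bar x_k-O(\eta_ke_k)-\eta_kN_k,$$
where $N_k=\bar g_k-\mathbb E[\bar g_k\mid\mathcal F_k]$ is a bounded martingale difference. If $\bar x_k$ ever falls below $a$, sum this inequality over the times strictly between the first such time and the preceding last visit to $[b,1]$. Accounting for the step that leaves $[b,1]$, we get
$$b-a\le O(c_1)+O(c_1^2)+2\sup_l\Big|\sum_{k<l}\eta_kN_k\Big|.$$
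By Doob's inequality, this event has probability $O(c_1^2)$. Outside it, the gap is always at least $\epsilon(1+a)\ge\epsilon/2$. Letting $c_1\to0$ gives a contradiction and proves the claim.

Thus $\{h>0\}$ is open and dense in $[-1/2,1/2]$ for each problem in the support of $\pi_+$. By symmetry, the same holds for $\{h<0\}$ and $\pi_-$. These finitely many sets have a common point, at which (16) fails. ∎

### 5.2 Hiding a change from each group of agents

The first of the next two lemmas hides a change in the law of one agent, although the change occurs only with probability $9/10$. The second correlates the agents so that many changes occur with certainty, while any $\Delta$ agents still appear independent.

**Lemma 8.** Let $\gamma=1/(6s)$. There are finitely supported probability measures $\lambda_0,\lambda_1$ on $\{\theta:\gamma\le|\theta|\le1\}$ such that $\lambda_0$ and $\frac9{10}\mathsf D_0+\frac1{10}\lambda_1$ have the same moments up to order $s$.

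*Proof.* Let $f$ be a polynomial of degree at most $s$. Let $F$ and $F_0$ be the maxima of $|f|$ on $[-1,1]$ and on $\{\gamma\le|\theta|\le1\}$. Bernstein's inequality $|f'(\theta)|\le sF/\sqrt{1-\theta^2}$ gives $F\le F_0+F/\sqrt{35}$. Hence $|f(0)|\le\frac{11}9F_0$.

By the separation theorem, the functional $f\mapsto\frac9{11}f(0)$ lies in the compact convex hull of the functionals $f\mapsto\pm f(\theta)$ with $\gamma\le|\theta|\le1$. Thus
$$\tfrac9{11}f(0)=a\int f\,d\lambda_0-(1-a)\int f\,d\lambda_1$$
for some $a\in[0,1]$ and finitely supported probability measures $\lambda_0,\lambda_1$. Taking $f=1$ gives $a=10/11$, and rearranging proves the claim. ∎

**Lemma 9.** If $\Delta<m$, there is a random vector $b\in\{0,1\}^m$ such that any $\Delta$ of its coordinates are independent Bernoulli$(9/10)$ variables, and $|b|:=\sum_jb_j\ge(m-\Delta)/2$ always.

*Proof.* Put $p=m-\Delta$. Let $f$ be the polynomial of degree less than $p$ with $f(i)=(-9)^i$ for integers $0\le i<p/2$, and $f(i)=0$ for integers $p/2\le i<p$. Define
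$$\mathbb P(b)=10^{-m}\big(9^{|b|}-(-1)^{|b|}f(|b|)\big).$$
Summing the second term over any $p$ coordinates produces a $p$th finite difference of $f$, which is zero. So the total mass is one, and the marginals on $\Delta$ coordinates are as claimed.

The mass is zero for $|b|<p/2$ and positive for $p/2\le|b|<p$. For an integer $j\ge p$, Lagrange interpolation gives
$$|f(j)|\le9^{p/2}\sum_{i=0}^{p-1}\frac{j!}{(j-p)!\,(j-i)\,i!\,(p-1-i)!}\le3^p\sum_{i=0}^{p-1}\frac{j!}{(j-p+1)!\,i!\,(p-1-i)!}\le3^p3^j\le9^j.$$
Here we used $j-i\ge j-p+1$ and the trinomial theorem. All masses are therefore nonnegative. ∎

### 5.3 Proof of Theorem 2

Put $\kappa=1-\alpha_{\max}$. Both pairs below use samples $\xi\in\{0,\dots,N\}$ with $N\ge2$, and the common loss
$$J(x,\xi)=\frac1{2N}\sum_{l=1}^{\xi}(1+\sigma_lx)-c_0x.$$
The numbers $\sigma_l$ and their partial sums will lie in $[-1,1]$, and $|c_0|\le1/4$. Assumption 1 then holds with $L=U=1$. For every $x\in[-1,1]$, the loss is nondecreasing in $\xi$. By (2), $C^j$ is affine with slope
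$$\frac1{2N}\sum_{l=1}^N\sigma_l\min\Big\{1,\frac{P_j(\xi\ge l)}{\alpha_j}\Big\}-c_0.\tag{17}$$
The tail probabilities chosen below decrease in $l$ and lie in $[\alpha_j(1-\kappa),\alpha_j(1+\kappa)]\subseteq[0,1]$. They are affine in a parameter $\theta_j$. The probability of any string of $s$ samples of agent $j$ is thus a polynomial of degree at most $s$ in $\theta_j$.

*The network term.* Suppose that $\Delta<m$. Take $N=3$, $\sigma=(-\frac12,1,-\frac12)$, $\gamma=1/(6s)$, and
$$P_j(\xi\ge l)=\alpha_j\Big(1-\frac\kappa2\big(\theta_j+(l-2)\gamma\big)\Big),\qquad|\theta_j|\le1.$$
Since $(\theta-\gamma)_+-2\theta_++(\theta+\gamma)_+=(\gamma-|\theta|)_+$, the slope (17) equals
$$\frac\kappa{24}(\gamma-|\theta_j|)_+-c_0.$$
Choose $c_0=\kappa\gamma(m-\Delta)/(96m)$.

Under $\pi_-$, draw the $\theta_j$ independently from $\lambda_0$. The slope of $\mathcal C$ is then $-c_0$.

Under $\pi_+$, draw $b$ as in Lemma 9. Set $\theta_j=0$ if $b_j=1$, and otherwise draw $\theta_j$ independently from $\lambda_1$. The slope of $\mathcal C$ is then $\kappa\gamma|b|/(24m)-c_0\ge c_0$.

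Any $\Delta$ parameters under $\pi_+$ are independent with law $\frac9{10}\mathsf D_0+\frac1{10}\lambda_1$, so Lemma 8 gives condition 3. We have constructed an $\epsilon_1$-pair with
$$\epsilon_1=c_0=\frac{\kappa(m-\Delta)}{576\,ms}.$$

*The centralized term.* Take $N=s+1$, $\sigma_l=(-1)^l$ for $l<N$, $\sigma_N=(-1)^N/2$, and
$$P_j(\xi\ge l)=\alpha_j\Big(1-\frac{\kappa(l-\theta_j)}N\Big),\qquad\theta_j\in\{0,\dots,N\}.$$
We have $\sum_{l\ge i}\sigma_l=(-1)^i/2$ for $1\le i\le N$. Therefore
$$\sum_l\sigma_l(l-\theta)_+=\sum_{i=\theta+1}^N\frac{(-1)^i}2=\frac{(-1)^N-(-1)^\theta}4.$$
With $c_0=-1/(4N)-\kappa(-1)^N/(8N^2)$, the slope (17) is $\kappa(-1)^{\theta_j}/(8N^2)$.

Draw the $\theta_j$ independently with probabilities $2^{1-N}\binom N\theta$, on the even integers under $\pi_+$ and on the odd integers under $\pi_-$. These two laws have equal moments up to order $N-1=s$, because an $N$th finite difference annihilates polynomials of lower degree. This gives an $\epsilon_2$-pair for every $\Delta$, with $\epsilon_2=\kappa/(8N^2)\ge\kappa/(32s^2)$.

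Set $\epsilon_1=0$ if $\Delta=m$. Since $1152+64=1216$, we have $\max\{\epsilon_1,\epsilon_2\}/2\ge\varepsilon_*$. Lemma 7 completes the proof. ∎

## 6 Centralized benchmark

A coordinator that receives every batch corresponds to $\Delta=m$. The two theorems identify the networks that match its order.

**Corollary 1.** Under Assumption 2, the scalar optimal floor (5) has the following properties.

- (a) For each fixed pattern and fixed risk levels, $\mathcal E(\mathcal I,s)=\Theta(s^{-2})$ if some agent reads every batch, and $\mathcal E(\mathcal I,s)=\Theta(s^{-1})$ otherwise.
- (b) For all $s\ge1$ and $1\le\Delta\le m$,
$$\min_{\mathcal I:\ \max_i|\mathcal I_i|\le\Delta}\mathcal E(\mathcal I,s)=\Theta\Big(\frac1{s^2}+\frac{m-\Delta}{ms}\Big).$$
- (c) Every pattern with $\Delta\le m/2$ has $\mathcal E(\mathcal I,s)=\Theta(1/s)$.

In (b) and (c), the constants depend only on $\alpha_{\min}$ and $\alpha_{\max}$.

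*Proof.* The lower bounds follow from Theorem 2(a). For the upper bounds, apply Theorem 1 with $d=1$ and $\delta=1/(2s^2)$, and use the reverse Fatou lemma. For (a) and (c), take $\mathcal K=[m]$ or $\mathcal K=\emptyset$. For (b) with $\Delta=m$, take $\mathcal K=[m]$. For (b) with $\Delta<m$, choose any $\mathcal K$ of size $\Delta-1$ and let $\mathcal I_i=\mathcal K\cup\{i\}$. Then $m-|\mathcal K|\le2(m-\Delta)$. ∎

**Remark 2.** The mixing rate does not determine the optimal floor. Let $m\ge4$ be even, let neighbors share their batches, and use Metropolis weights. The star mixes slowly, with second eigenvalue $1-1/m$, but its floor is $\Theta(s^{-2})$. The complete graph with a perfect matching removed has nontrivial eigenvalues $\pm1/(m-1)$. It has $\Delta=m-1$, and the intersection of two closed neighborhoods is a core of size $m-2$. Its floor is therefore $\Theta(s^{-2}+1/(ms))$.

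It remains to place the method of [1] on this scale. The following is a short consequence of the convergence theorem in [1] and the bias estimate in [3], whose proof we include.

**Proposition 2.** Under Assumptions 1 and 2, run Algorithm 1 of [1] with common batch size $s$, common radius $0<\delta<r$ and the step sizes in (4). Its limiting gap is almost surely at most
$$(2+D_x/r)L\delta+U/\sqrt{\alpha_{\min}s}.$$
For $\mathcal X=[-1,1]$ and $L=U=1$, there is a problem on which the limiting gap is at least $c/\sqrt s$ for every $\delta$, where $c>0$ depends only on the risk levels.

*Proof.* See Appendix. ∎

For a scalar decision, fixed $m\ge2$, fixed risk levels and tuned $\delta$, the resulting orders are as follows.

| Method or class of rules | Limiting gap |
|---|---|
| Upper bound proved in [1] | $O(s^{-1/4})$ |
| Worst case of the method of [1] | $\Theta(s^{-1/2})$ |
| Best rule when no agent reads every batch | $\Theta(s^{-1})$ |
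| Best rule when some agent reads every batch | $\Theta(s^{-2})$ |

## 7 Conclusion

For scalar decisions, we determined the optimal limiting error of memoryless distributed CVaR optimization as a function of the batch size, the number of agents and the number of batches that an agent may read. Exchanging only decisions already permits order $1/s$, and reading half of the network does not improve this order. On a fixed network, order $1/s^2$ is attainable exactly when one agent reads every batch.

Two questions remain for $d\ge2$. We do not know whether the logarithm in Theorem 1 can be removed for a nonempty core. We also prove no lower bound for rules without the descent property, which might use a spare coordinate of the decision as memory.

## 8 Appendix

*Proof of Lemma 1.* Since $y_k^i\in\mathcal X_\delta$, we have $\|x_{k+1}^i-y_k^i\|\le B\eta_k$. Averaging over $i$ gives the first claim. Under Assumption 2, the entries of $W_{k-1}\cdots W_l$ differ from $1/m$ by $O(\mu^{k-l})$ for some $\mu\in(0,1)$; see [7] and [1, Lemma 8]. Unrolling (4) gives
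$$e_k=O\Big(\mu^ke_0+B\sum_{l<k}\mu^{k-1-l}\eta_l\Big).$$
The remaining claims follow from $\eta_l\le c_1$, $\eta_l\to0$, the inequality $\eta_k\eta_l\le\eta_l^2$ for $l<k$, and $\sum_l\eta_l^2=O(c_1^2)$. ∎

*Proof of Lemma 2.* Since $n$ is odd, $T_n(a/n)/a$ is an even polynomial of degree $n-1$. This gives the degrees and the formula for $G'$.

Also, $|T_n(a/n)|=|\sin(n\arcsin(a/n))|\le\min\{1,|a|\}$, so $H(a)\le\min\{1,a^{-4}\}$. For $0\le a\le1$, the angle $n\arcsin(a/n)$ lies in $[a,\pi a/2]$, so $H(a)\ge(\sin1)^4>1/2$. Integrating these bounds against $b\,db$ gives the bounds on $G$. ∎

*Proof of Lemma 3.* The measure (9) is a sum of $n+2$ terms, and (7) is a single term. Each term has the form $p(t)\lambda(dt)$, where $\lambda$ is either $P$ or a known point mass. On each cell, $p(t)$ is a polynomial with known coefficients in $S(t)$ and $S(1/n),\dots,S((n-1)/n)$.

Its total degree is at most $6n-6$. Indeed, the continuous term in (9) has degree at most $2(n-1)+(4n-4)$, and the interior atoms have degree at most $2(n-2)+(4n-2)$. The boundary atoms have degree at most $2(n-1)$, because $\chi(0)$ and $\chi(1)$ are known. The term (7) has degree $4n-4$.

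Choose one term uniformly at random and draw $\tau\sim\lambda$, using at most one query. Draw further independent copies $Z_1,\dots,Z_{6n-6}$ of $Z(y)$. In $p(\tau)$, replace each monomial $S(t_1)\cdots S(t_j)$ by $\prod_{l\le j}\mathbf 1\{Z_l>t_l\}$. The result is bounded and has conditional mean $p(\tau)$. Multiplying it by the number of terms gives $\Lambda$. ∎

*Proof of Lemma 6.* Let $x^*$ minimize $f$ on $\mathcal X_\delta$.

(a) Take $z=x^*$ in (15) and use $\sum_k\bar\eta_k=\infty$.

(b) Fix $\epsilon'>\epsilon$. The set $I=\{f\le f^*+\epsilon'\}$ is an interval of positive length that contains $x^*$. By (a), it is visited infinitely often. The increments tend to zero, so each sufficiently late excursion outside $I$ stays on one side of $I$ and starts at distance $o(1)$ from it. If an excursion starts at time $k$ and includes time $l$, then (15) with $z=x^*$ gives
$$\mathrm{dist}(\bar x_l,I)\le\mathrm{dist}(\bar x_k,I)+\sqrt{\omega_k}.$$
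Thus $\mathrm{dist}(\bar x_l,I)\to0$. Now let $\epsilon'\downarrow\epsilon$.

(c) We may assume that $\epsilon\le L_fD_x$. Let $x(t)=\bar x_k$ on consecutive time intervals of lengths $\bar\eta_k$, and put $c(t)=f(x(t))-f^*$. Since $\bar\eta_k\to0$, inequality (15) gives
$$\|x(b)-z\|^2\le\|x(a)-z\|^2-2\int_a^b\big(f(x(t))-f(z)-\epsilon\big)dt+o(1)\tag{18}$$
as $a\to\infty$, uniformly in $b\ge a$ and $z$. Define
$$A_T(u)=\frac1u\int_{T-u}^Tc(t)\,dt,\qquad u_0=\frac{\epsilon^2}{L_f^3D_x},\qquad u_1=\frac{D_x^2}\epsilon.$$
Taking $z=x^*$ in (18) gives $A_T(u_1)\le3\epsilon/2+o(1)$ as $T\to\infty$. Taking $z=x(T-u)$ gives, uniformly for almost every $u\in[u_0,u_1]$,
$$uA_T'(u)=c(T-u)-A_T(u)\ge-\epsilon-o(1).$$
Integration yields $A_T(u_0)\le A_T(u_1)+3\epsilon\log(L_fD_x/\epsilon)+o(1)$.

Finally, for $t\in[T-u_0,T]$, take $z=x(t)$ in (18) to obtain $\|x(T)-x(t)\|^2\le4u_0L_fD_x+o(1)$. Hence $c(T)\le A_T(u_0)+2\epsilon+o(1)$. Adding the three estimates proves (c).

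(d) By (a) and compactness, a subsequence converges to a minimizer $z$. Inequality (15) gives $\sup_{l\ge k}\|\bar x_l-z\|^2\le\|\bar x_k-z\|^2+\omega_k$, and the right side tends to zero along that subsequence. ∎

*Proof of Proposition 2.* By the proof of [1, Theorem 2], the iterates converge almost surely to a minimizer over $\mathcal X_\delta$ of $\widetilde{\mathcal C}$, the average of the smoothed expected empirical CVaRs.

Let $\hat p$ be the mean of $s$ independent Bernoulli$(p)$ variables, and define
$$b_\alpha(p)=\min\{1,p/\alpha\}-\mathbb E\min\{1,\hat p/\alpha\}\ge0.$$
For $p\le\alpha$,
$$b_\alpha(p)=\frac{\mathbb E(\hat p-\alpha)_+}\alpha\le\frac{\mathbb E|\hat p-p|}{2\alpha}\le\frac1{2\sqrt{\alpha s}}.$$
For $p\ge\alpha$, the function $b_\alpha$ is nonincreasing, so the same bound holds. By (2),
$$\mathcal C-L\delta-U/\sqrt{\alpha_{\min}s}\le\widetilde{\mathcal C}\le\mathcal C+L\delta.$$
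Together with (3), this proves the upper bound.

For the lower bound, let $b_i=b_{\alpha_i}(\alpha_i)$, let $\xi^i$ be Bernoulli$(\alpha_i)$, and take
$$J^i(x,\xi)=\tfrac12\big[(1+x)\xi-(1-b_i/2)x\big].$$
Then $C^i$ has slope $b_i/4$, while the smoothed expected empirical CVaR has slope $-b_i/4$. The iterates converge to the right endpoint of $\mathcal X_\delta$, where the gap is at least $\sum_ib_i/(4m)$. The quantity $\sqrt s\,b_i$ is positive for every $s$. By the central limit theorem and uniform integrability, it tends to $\sqrt{(1-\alpha_i)/(2\pi\alpha_i)}$. It is therefore bounded away from zero. ∎

## References

[1] S. Wang, K. Huang, L. Xu and K. H. Johansson. Distributed risk-averse optimization via CVaR. arXiv:2609.04460, 2026.

[2] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

[3] D. Levy, Y. Carmon, J. C. Duchi and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020. arXiv:2010.05893.

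[4] R. Mehta, V. Roulet, K. Pillutla, L. Liu and Z. Harchaoui. Stochastic optimization for spectral risk measures. arXiv:2212.05149, 2022.

[5] A. Patel and A. Ruszczyński. Mini-batch risk-averse deep Q-learning: a robot navigation case study. arXiv:2609.07998, 2026.

[6] A. D. Flaxman, A. T. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

[7] S. Sundhar Ram, A. Nedić and V. V. Veeravalli. Distributed stochastic subgradient projection algorithms for convex optimization. *Journal of Optimization Theory and Applications*, 2010.

[8] K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

[9] R. K. Vinayak, W. Kong, G. Valiant and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019. arXiv:1902.04553.

[10] S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner. Multi-observation elicitation. *COLT*, 2017. arXiv:1706.01394.

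[11] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 1964.

[12] P. P. Petrushev and V. A. Popov. *Rational Approximation of Real Functions*. Cambridge University Press, 1987.

[13] R. Beigel, N. Reingold and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 1995.

[14] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[15] R. Boppana, J. Håstad, C. H. Lee and E. Viola. Bounded independence versus symmetric tests. *ACM Transactions on Computation Theory*, 2019.

[16] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

[17] O. Bardou, N. Frikha and G. Pagès. Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. *Monte Carlo Methods and Applications*, 2009.
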